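# The price of tracking the oracle in model selection for the mean of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent random fields, each at $J$ points with standard Gaussian errors, and estimate their bounded mean. The fields have bounded variance and an otherwise unknown covariance. We study the smallest worst-case ratio between the quadratic risk of an estimator and that of the oracle, the best projection estimator in a collection of spaces satisfying mild structural conditions.

For Gaussian fields on a common design, and spaces spanned by subsets of one orthonormal basis, this ratio has order $(n+1)(J^{2/(n+1)}-1)$ for all $n$ and all large $J$. It is asymptotically equivalent to this quantity when $n$ and $J$ both grow. Suppose instead that the largest uniform norm of the $n$ centered fields has expectation at most $b\in[1,\sqrt n]$. The ratio then has order $\log J+Jb^2/n$, both for common design and for random design with known density, with anisotropic spaces allowed. Hence the remainder $1/n$ in the inequalities of Comte, Duval, Kassi and Patilea cannot be improved under second moments alone, while lighter tails permit an improvement that we quantify.

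**MSC2020 subject classifications:** Primary 62G05, 62R10; secondary 62C20.

**Keywords:** Functional data. Lower bounds. Oracle inequalities. Risk inflation. Self-normalization.

## 1 Introduction

This paper concerns the estimation of the mean $g$ of a random field on $\mathcal T=[0,1]^d$ from $n$ independent realizations, each measured with noise at $J$ points. The points are either shared by all realizations (common design) or drawn independently (random design). Minimax rates for this problem go back to Cai and Yuan [7]; see [6, 14, 16] for recent developments.

Comte, Duval, Kassi and Patilea [8] introduced model selection in this setting, with no regularity assumption on the centered fields $X_i$. Consider a common design and nested spaces $S_m$, with dimensions $D_m$ and orthogonal projections $\Pi_m$. The risk of their penalized least-squares estimator is at most a multiple of

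$$\min_m\Big\{\|g-\Pi_mg\|^2+\frac{D_m}{nJ}\Big\}+\frac1n. \tag{1}$$

Their bound for random design has the same remainder $1/n$, and also involves $B_{n,X}=\max_{i\le n}\|X_i\|_\infty$. In simulations, they find that their estimator stays close to the oracle, that is, the projection estimator with the smallest risk.

The bound (1) does not guarantee this closeness. Only the component of the fields lying in $S_m$ contributes to the variance on that space, so the oracle risk may be as small as $1/(nJ)$. We ask how small the ratio of the two risks can be made, uniformly over the mean and over a class of fields. Under the assumptions of Section 2.1, we obtain the following answers.

- **Gaussian fields** (Theorem 1). For common design and spaces spanned by subsets of one orthonormal basis, the best ratio has order $(n+1)(J^{2/(n+1)}-1)$ for large $J$. This is $J^{2/3}$ for two fields and $J^{1/2}$ for three. The formula is asymptotically exact when $n,J\to\infty$, and reduces to $2\log J$ when $n\gg\log J$. The rule of [8] has a ratio of order at least $J$ for every $n$.
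- **Tail conditions** (Theorems 4 and 5). Over fields with $\mathbb E B_{n,X}\le b$, where $1\le b\le\sqrt n$, the best ratio has order $\log J+Jb^2/n$. This holds for common design and for random design with known density. Thus $B_{n,X}$, which enters [8] through an upper bound, also governs a lower bound valid for all estimators.
- **Anisotropy** (Corollary 2). Take bounded fields on a regular grid, with $d\ge2$ and $n^2\le J\le n^3$, and allow a factor $\log n$ in front of the oracle risk. The best remainder then has order $n^{-2}$ for isotropic cosine spaces and $n^{-2}\log^2n$ for anisotropic ones.

Our criterion is the risk inflation of Donoho and Johnstone [9] and Foster and George [11], who found the factor $2\log J$ for white Gaussian noise and selection among all subsets. Johnstone and Silverman [15] extended it to correlated noise with known variances. Logarithmic losses also occur with nested models in severely ill-posed problems [21]. A single unknown variance is treated in [3, 22], and unknown variances with a bounded ratio in [12].

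The closest earlier work on functional data is that of Bunea, Ivanescu and Wegkamp [5]. They threshold the coefficients of the mean of a Gaussian process at levels proportional to the sample standard deviations, with guarantees for large $n$. Our first estimator is of this type. Our second uses an estimated variance together with a range correction, in the spirit of [1, 20]. We know of no earlier determination of the optimal ratio in terms of $(n,J)$ when the covariance is unknown.

The lower bounds under tail conditions build on the rare-event argument of Bahadur and Savage [2] and the constrained risk inequality of Brown and Low [4]. The upper bounds use symmetrization, following Efron [10] and Panchenko [18].

Section 2 treats the common design and Section 3 the random design. Section 4 contains the proofs. A concentration lemma is established in the Appendix.

### Notation and definitions

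We set $N=nJ$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the number $A$ of Assumption 2. All fields are jointly measurable and have a measurable uniform norm.

Let $\varphi_1=1$ and $\varphi_k(x)=\sqrt2\cos(\pi(k-1)x)$ for $k\ge2$. For multi-indices, set $\varphi_{\boldsymbol k}=\varphi_{k_1}\otimes\dots\otimes\varphi_{k_d}$ and $S_{\boldsymbol m}=\operatorname{span}\{\varphi_{\boldsymbol k}:\boldsymbol k\le\boldsymbol m\}$, with the componentwise order. The *isotropic* cosine collection uses only indices $\boldsymbol m=(m,\dots,m)$. The *anisotropic* one allows unequal components.

## 2 Common fixed design

### 2.1 Model and assumptions

Let $n\ge1$, $J\ge2$, and let $T_1,\dots,T_J$ be distinct points of $\mathcal T$. We observe

$$Y_{i,j}=g(T_j)+X_i(T_j)+\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le J. \tag{2}$$

**Assumption 1.** *The mean satisfies $\|g\|_\infty\le1$. The $X_i$ are independent copies of a centered field $X$ with $\sup_t\mathbb EX^2(t)\le1$. The $\varepsilon_{i,j}$ are i.i.d. standard normal and independent of the fields.*

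We work in the Euclidean space $\mathbb H$ of functions on the design, with $\|h\|^2=J^{-1}\sum_jh^2(T_j)$. Let $(S_m)_{m\in\mathcal M}$ be a finite collection of linear spaces of bounded functions, with dimensions $D_m\ge1$ in $\mathbb H$.

**Assumption 2.** *For some $A\ge1$:*

*(i) there are two models $S_{m'},S_{m''}$ of dimension at most $A$, and a function $\psi\in S_{m''}$ orthogonal to $S_{m'}$, with $\|\psi\|_\infty\le1$ and $\|\psi\|^2=1/A$;*

*(ii) for each $D\ge1$, at most $AD^A$ models have dimension at most $D$;*

*(iii) for any two models, each $h$ in their sum can be written $h_1+h_2$, with one term in each model and $\|h_1\|^2+\|h_2\|^2\le A\|h\|^2$.*

Condition (i) serves for lower bounds, and the other two for upper bounds. We call the collection *diagonal* if each $S_m$ is spanned by a subset of one orthonormal basis $(e_k)$ of $\mathbb H$.

Any nested collection of distinct spaces is diagonal and satisfies (ii) and (iii), whatever the design. Our running example is the *midpoint grid*, formed by the centers of $J=\mathfrak J^d$ equal cubes, with $\boldsymbol m\le(\mathfrak J,\dots,\mathfrak J)$. There the $\varphi_{\boldsymbol k}$ are orthonormal. Both cosine collections are then diagonal and satisfy Assumption 2 with $A=2^d$.

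### 2.2 Least-squares estimators and oracle ratio

Put $Z_i(h)=J^{-1}\sum_jY_{i,j}h(T_j)$. Let $\widehat g_{i,m}\in S_m$ be defined by $\langle\widehat g_{i,m},h\rangle=Z_i(h)$ for all $h\in S_m$. Then $\widehat g_m=n^{-1}\sum_i\widehat g_{i,m}$ is the least-squares estimator on $S_m$. We have

$$\xi_{i,m}:=\widehat g_{i,m}-\Pi_mg=\Pi_mX_i+\eta_{i,m},\qquad \mathbb E(\eta_{i,m}\mid X_i)=0,\qquad \frac{D_m}J\le\mathbb E\|\eta_{i,m}\|^2\le\frac{3D_m}J. \tag{3}$$

Here $\mathbb E\|\eta_{i,m}\|^2=D_m/J$; the factor 3 is needed only in Section 3. With $v_m=\mathbb E\|\Pi_mX\|^2+\mathbb E\|\eta_{1,m}\|^2$, the *oracle risk* is

$$\mathcal O:=\min_m\mathbb E\|\widehat g_m-g\|^2=\min_m\Big\{\|g-\Pi_mg\|^2+\frac{v_m}n\Big\}\ \ge\ \frac1N. \tag{4}$$

For a class $\mathcal X$ of fields satisfying Assumption 1, the *optimal oracle ratio* is

$$\mathcal K(\mathcal X)=\inf_{\widehat g}\ \sup_{\|g\|_\infty\le1,\ X\in\mathcal X}\ \frac{\mathbb E\|\widehat g-g\|^2}{\mathcal O}.$$

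The infimum is over all estimators, whether or not they select a model.

**Remark 1.** The unsmoothed average of the data has risk at most $2/n$, and hence ratio at most $2J$. The rule of [8] minimizes $-\|\widehat g_m\|^2+\kappa D_m/N$, and does no better in the worst case. Indeed, take $g=0$ and $X=\alpha\psi$, with $\alpha$ standard normal or a random sign. Then $\mathcal O\le A/N$, while $\|\widehat g_{\widehat m}\|^2\ge\|\widehat g_{m''}\|^2-\kappa A/N$. The ratio is therefore at least $J/A^2-\kappa$.

### 2.3 Gaussian and symmetric fields

For a diagonal collection, let $Z_{i,k}=Z_i(e_k)$ and $\bar Z_k=n^{-1}\sum_iZ_{i,k}$. Given $\gamma\ge0$, define

$$\widetilde g_\gamma=\sum_k\widehat\theta_ke_k,\qquad \widehat\theta_k=\operatorname{sign}(\bar Z_k)(|\bar Z_k|-\tau_k)_+,\qquad \tau_k^2=\frac\gamma n\sum_i(Z_{i,k}-\bar Z_k)^2.$$

Let $\mathcal X_{\rm G}$ be the class of Gaussian fields, and set

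$$K_{n,J}=(n+1)\big(J^{2/(n+1)}-1\big).$$

**Theorem 1.** *Let Assumptions 1 and 2(i) hold. For every $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and $A$, such that*

$$\mathcal K(\mathcal X_{\rm G})\ge(1-\delta)\,n\big\{(J/C_\delta)^{2/(n+1)}-1\big\}. \tag{5}$$

*Suppose also that the collection is diagonal. Then $\widetilde g_\gamma$ with $\gamma=J^{2/(n+1)}-1$ has ratio at most $K_{n,J}+3$ over $\mathcal X_{\rm G}$. Consequently $\mathcal K(\mathcal X_{\rm G})\asymp K_{n,J}$ for all $n\ge1$ and $J\ge J_0(A)$. Moreover, for fixed $A$,*

$$\mathcal K(\mathcal X_{\rm G})/K_{n,J}\to1\qquad\text{as }n\wedge J\to\infty.$$

The polynomial price for small $n$ arises because the sampled fields may resemble one another by chance. Their common part is then indistinguishable from a signal.

Much of this picture survives under symmetry alone. Let $\mathcal X_{\rm S}$ be the class of fields such that $X$ and $-X$ have the same law. Both types of fields simulated in [8] are symmetric.

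**Theorem 2.** *Let Assumptions 1 and 2(i) hold, and let the collection be diagonal. Then*

$$c\,nJ2^{-n}\le\mathcal K(\mathcal X_{\rm S})\le n^2+4nJ2^{-n}.$$

*If $A$ is fixed, $J\to\infty$ and $n/\log J\to\infty$, then $\mathcal K(\mathcal X_{\rm S})\sim2\log J$.*

### 2.4 Lower bounds without symmetry

We now allow a remainder, and consider estimators that satisfy, for some $K>0$ and $r\ge0$,

$$\mathbb E\|\widehat g-g\|^2\le K\,\mathcal O+r\qquad\text{for all }\|g\|_\infty\le1\text{ and }X\in\mathcal X. \tag{6}$$

Let $\mathcal X_\infty$ be the class of fields with $\|X\|_\infty\le1$ almost surely. For $0<h\le\sqrt n$, define

$$X^{(h)}=h\Big(\beta-\frac1{2n}\Big)\psi,\qquad \beta\sim\text{Bernoulli}\Big(\frac1{2n}\Big).$$

This field satisfies Assumption 1, and $\|X^{(h)}\|_\infty\le h$.

**Proposition 1.** *Let Assumptions 1 and 2(i) hold, and suppose that (6) holds for a class $\mathcal X\supset\mathcal X_\infty$.*

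*(a) We have $K\ge c\min\{n,\,-\log(J^{-1}+nr/K)\}$.*

*(b) If $X^{(h)}\in\mathcal X$, then $K/N+r\ge c\,h^2/n^2$.*

The fields used in these lower bounds, and in those of Section 2.3, are random multiples of $\psi$. For cosine spaces they are infinitely differentiable, so the bounds do not come from a lack of regularity.

Anisotropic collections contain many incomparable models, which creates a further obstruction.

**Proposition 2.** *Let Assumption 1 hold, with $d\ge2$, and let $M\ge2$ be an integer with $M\log M\le n$. Suppose that the $\varphi_{\boldsymbol k}$, $\boldsymbol k\le(M,M,1,\dots,1)$, are orthonormal in $\mathbb H$, and that the corresponding spaces $S_{\boldsymbol k}$ belong to the collection. If (6) holds for $\mathcal X_\infty$, then*

$$\frac{3KM^2}N+r\ge\frac{\log^2M}{256\,n^2}.$$

### 2.5 Model selection with estimated variances

Let $\widehat V_m=n^{-1}\sum_i\|\widehat g_{i,m}-\widehat g_m\|^2$. Choose $b_0\ge0$ and

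$$\ell\ge1\vee\log(n\wedge J)\vee\max_m\log(1+D_m).$$

Let $\widehat m$ minimize $-\|\widehat g_m\|^2+\operatorname{pen}(m)$, where

$$\operatorname{pen}(m)=\kappa\Big\{\ell\Big(\frac{\widehat V_m}n+\frac{D_m}N\Big)+\frac{b_0^2\log^2(1+D_m)}{n^2}\Big\}.$$

**Theorem 3.** *Let Assumptions 1, 2(ii) and 2(iii) hold; the zero space may be added to the collection. Put $b_X=1\vee\mathbb E\max_i\|X_i\|$. There is $\kappa_0=\kappa_0(A)$ such that, if $\kappa\ge\kappa_0$ and $n\ge\kappa_0\ell$,*

$$\mathbb E\|\widehat g_{\widehat m}-g\|^2\le\min_m\Big\{3\|g-\Pi_mg\|^2+C\kappa\Big(\frac{\ell v_m}n+\frac{b_0^2\log^2(1+D_m)}{n^2}\Big)\Big\}+C\Big(\frac1N+\frac{\omega\,b_X^2}{n^2}\Big).$$

*Here $\omega=1$ if the collection is nested or if $b_0\ge b_X$, and $\omega=\ell^2$ otherwise.*

Note that $b_X\le1\vee\mathbb EB_{n,X}$. With $b_0=0$, the rule requires no information on the tails. For nested spaces it replaces the remainder $1/n$ in (1) by $b_X^2/n^2+1/N$. The cost is a factor $\ell$ on the variance, so (1) can remain the better bound when the oracle risk is already of order $1/n$.

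### 2.6 Discussion of the optimal ratio and remainder

Let $\mathcal X(b)$ be the class of fields with $\mathbb EB_{n,X}\le b$.

**Theorem 4.** *Under Assumptions 1 and 2, for all $n\ge1$, $J\ge2$ and $1\le b\le\sqrt n$,*

$$\mathcal K(\mathcal X(b))\asymp\log J+\frac{Jb^2}n.$$

*The upper bound holds for every $b\ge1$.*

**Corollary 1.** *Under Assumptions 1 and 2, the optimal ratios have the following orders.*

| Class of fields | Order of $\mathcal K$ |
|---|---|
| $\Vert X\Vert_\infty\le1$ | $\log J+J/n$ |
| $\mathbb P(\Vert X\Vert_\infty>x)\le2e^{-x^2/2}$ for all $x>0$ | $\log J+J\log(2n)/n$ |
| $\mathbb E\Vert X\Vert_\infty^q\le1$, with $q>2$ | $\log J+Jn^{2/q-1}$ |
| $\mathbb E\Vert X\Vert_\infty^2\le1$ | $J$ |

A logarithmic ratio needs only about $\log J$ Gaussian fields in the setting of Theorem 1, but about $J/\log J$ bounded fields. A sub-Gaussian assumption is therefore no substitute for Gaussianity in this problem.

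Under second moments alone, Proposition 1(b) applies with $h=\sqrt n$. It forces $r\gtrsim1/n$ whenever $K=o(J)$. In this sense the remainder in [8] is optimal, even if the variance of the fields is included in the oracle term.

**Corollary 2.** *Let Assumption 1 hold on the midpoint grid, with $d\ge2$, $n^2\le J\le n^3$ and $n\ge n_0(d)$. Over $\mathcal X_\infty$, inequality (6) can be achieved with $K\lesssim\log n$ and*

$$r\lesssim n^{-2}\ \ \text{(isotropic cosine collection)},\qquad r\lesssim n^{-2}\log^2n\ \ \text{(anisotropic cosine collection)}.$$

*Neither remainder can be reduced in order, even with $K=\sqrt n$. With these remainders, $K\gtrsim\log n$ is necessary.*

## 3 Independent random design

### 3.1 Model and projection estimator

Replace $T_j$ in (2) by points $T_{i,j}$ that are i.i.d. with a known density $\rho$, and independent of the fields and errors. Take $\mathbb H=\mathbb L^2(\rho)$ and $Z_i(h)=J^{-1}\sum_jY_{i,j}h(T_{i,j})$. Define $\widehat g_{i,m}$, $\widehat g_m$, $\mathcal O$ and $\mathcal K$ as before. Thus $\widehat g_m$ is the least-squares estimator with the empirical Gram matrix replaced by its expectation.

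Property (3) still holds. Indeed, for $\|h\|=1$ we have $\mathbb E(Z_i(h)\mid X_i)=\langle g+X_i,h\rangle$, and

$$\frac1J\le\mathbb E\operatorname{Var}(Z_i(h)\mid X_i)\le\frac1J\int(g^2+\mathbb EX^2+1)h^2\rho\le\frac3J.$$

Hence (4) holds as well.

If $0<\rho_0\le\rho\le\rho_1$, the cosine collections satisfy Assumption 2 with $A=A(d,\rho_0,\rho_1)$. For (i), center and rescale a first cosine. For (iii), split $h$ according to its cosine coefficients.

### 3.2 Optimal ratio

**Theorem 5.** *In this random design model, the lower bound (5), Propositions 1 and 2, Theorems 3 and 4, and Corollary 1 hold as stated. In particular, under Assumptions 1 and 2, $\mathcal K(\mathcal X(b))\asymp\log J+Jb^2/n$ for all $n\ge1$, $J\ge2$ and $1\le b\le\sqrt n$.*

The logarithm involves only the number of points per field, although the dimensions of the models may now be much larger than $J$. We do not prove a random design version of the Gaussian upper bound. Nor do we treat an unknown density or unequal numbers of points.

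## 4 Proofs

Except for Theorem 2, Corollary 2 and the upper bound of Theorem 1, every argument below covers both designs. This also proves Theorem 5.

If $g$ and $X$ are multiples of $\psi$, then (3) and (4), applied to $m''$ and $m'$ respectively, give

$$\mathcal O\le\frac{\mathbb E\|X\|^2}n+\frac{3A}N,\qquad\text{and}\qquad\mathcal O\le\frac{3A}N\ \text{ if }g=0. \tag{7}$$

In the lower bounds, we let the estimator see the functions $g+X_i$, the design and the errors. Likelihood ratios are then those of the functions $g+X_i$. We will also use the following elementary fact. If $\mathbb P_0$ has mean function $0$, $\mathbb P_1$ has mean function $g_1$, and $\mathbb P_0\ge\pi\mathbb P_1$ as measures, then

$$\|g_1\|^2\le\frac2\pi\,\mathbb E_0\|\widehat g\|^2+2\,\mathbb E_1\|\widehat g-g_1\|^2. \tag{8}$$

### 4.1 Proofs for Gaussian and symmetric fields

**Proof of Theorem 1.** *Upper bound.* Put $\theta_k=\langle g,e_k\rangle$, $\zeta_k=\bar Z_k-\theta_k$ and $s_k^2=\operatorname{Var}Z_{1,k}$. Then

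$$\sum_ks_k^2\le2,\qquad\mathcal O\ge\sum_k\theta_k^2\wedge\frac{s_k^2}n.$$

Inspection of the three branches of the thresholding rule gives

$$|\widehat\theta_k-\theta_k|\le|\theta_k|\vee(|\zeta_k|-\tau_k)_+.$$

Suppose that, for some $K_1\ge1$, some $K_2\ge0$ and every $k$,

$$\mathbb E(\widehat\theta_k-\theta_k)^2\le K_1s_k^2/n,\qquad\mathbb E(|\zeta_k|-\tau_k)_+^2\le K_2s_k^2/n.$$

Use the first bound when $\theta_k^2>s_k^2/n$ and the second otherwise. Since $\mathcal O\ge1/N$, we obtain

$$\mathbb E\|\widetilde g_\gamma-g\|^2\le(K_1+2JK_2)\,\mathcal O. \tag{9}$$

For Gaussian fields, $\zeta_k$ and $\tau_k$ are independent, and $n\tau_k^2/s_k^2$ has law $\gamma\chi^2_{n-1}$. Write $\widehat\theta_k-\theta_k=\zeta_k-f(\theta_k+\zeta_k)$, where $f$ clips to $[-\tau_k,\tau_k]$. Since $f$ is nondecreasing, $\mathbb E[\zeta_kf(\theta_k+\zeta_k)\mid\tau_k]\ge0$. We may therefore take $K_1=1+(n-1)\gamma$.

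For a standard normal $U$ and $t\ge0$, a shift of the integration variable gives $\mathbb E(|U|-t)_+^2\le e^{-t^2/2}$. We may thus take

$$K_2=\mathbb Ee^{-\gamma\chi^2_{n-1}/2}=(1+\gamma)^{-(n-1)/2}=(1+\gamma)/J.$$

The ratio in (9) equals $3+(n+1)\gamma=3+K_{n,J}$.

*Lower bound.* It suffices to prove (5) with $(1+\delta)^{-4}$ in place of $1-\delta$. Consider

$$g+X_i=\tfrac12\alpha_i\psi,\qquad\alpha_i\sim\mathcal N(\mu/\sqrt n,\,w),\qquad0\le\mu\le2\sqrt n,\quad0<w\le1.$$

Let $\widehat g$ have ratio at most $K$, and put $\widehat\mu=2A\sqrt n\langle\widehat g,\psi\rangle$. Then $(\widehat\mu-\mu)^2\le4An\|\widehat g-g\|^2$. With $a=12A^2$, (7) gives

$$\mathbb E_{0,1}\widehat\mu^2\le\frac{Ka}J,\qquad\mathbb E_{\mu,w}(\widehat\mu-\mu)^2\le K\Big(w+\frac aJ\Big). \tag{10}$$

An orthogonal transformation turns $(\alpha_i)$ into independent variables $U\sim\mathcal N(\mu,w)$ and $W\sim\mathcal N(0,wI_{n-1})$.

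Let $C_\delta\ge a/\delta$, to be chosen below. We may assume $J>C_\delta$, since (5) is otherwise trivial. Set

$$w=(C_\delta/J)^{2/(n+1)},\qquad x=n(1-w).$$

Then $w\ge C_\delta/J$, so $a/J\le\delta w$. We show that (10) is impossible for $K=(1+\delta)^{-4}x/w$.

Put $\varrho=\sqrt{(1+\delta)Kw}$ and $\mu_0=(1+\delta)\varrho=\sqrt{x/(1+\delta)}$. Let $\bar{\mathbb P}$ be the mixture of the $\mathbb P_{\mu,w}$ with $\mu$ uniform on $[\mu_0,\mu_0+1]\subset[0,2\sqrt n]$. Define $p$ by $3p=1-(1+\delta/2)^{-2}$.

By (10) and Chebyshev's inequality, $\bar{\mathbb P}(\widehat\mu\ge\delta\varrho/2)\ge3p$. Two more applications of that inequality show that the event

$$\mathcal E=\Big\{\widehat\mu\ge\frac{\delta\varrho}2,\quad|U|\le\mu_0+1+p^{-1/2},\quad\frac{|W|^2}w\ge n-1-\sqrt{2n/p}\Big\}$$

satisfies $\bar{\mathbb P}(\mathcal E)\ge p$.

Under $\bar{\mathbb P}$, the variables $U$ and $W$ are independent, and the density of $U$ is at most 1. Hence, on $\mathcal E$,

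$$\frac{d\mathbb P_{0,1}}{d\bar{\mathbb P}}\ge\frac{w^{(n-1)/2}}{\sqrt{2\pi}}\exp\Big\{\frac{1-w}2\,\frac{|W|^2}w-\frac{U^2}2\Big\}\ge\frac{w^{(n-1)/2}}{\sqrt{2\pi}}\,e^{F(x)/2},$$

where

$$F(x)=x-1-\sqrt{2x/p}-\Big(\sqrt{x/(1+\delta)}+1+p^{-1/2}\Big)^2.$$

The function $F$ is bounded below on $[0,\infty)$ by a constant depending only on $\delta$. The likelihood ratio is therefore at least $c_\delta w^{(n-1)/2}$ on $\mathcal E$, and

$$\frac{Ka}J\ge\mathbb E_{0,1}\widehat\mu^2\ge\frac{pc_\delta\delta^2}4\,Kw^{(n+1)/2}=\frac{pc_\delta\delta^2}4\,\frac{KC_\delta}J.$$

This is a contradiction once $C_\delta>4a/(pc_\delta\delta^2)$, which proves (5).

*Comparison of the bounds.* For $J>C_\delta$, the concavity of $y\mapsto1-e^{-y}$ gives

$$\frac{(J/C_\delta)^{2/(n+1)}-1}{J^{2/(n+1)}-1}\ge C_\delta^{-2/(n+1)}\Big(1-\frac{\log C_\delta}{\log J}\Big).$$

The right side is at least $1/(2C_\delta)$ when $J\ge C_\delta^2$, and tends to 1 as $n\wedge J\to\infty$. The last two assertions follow. □

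**Proof of Theorem 2.** Under $\mathbb P_0$, let $g=0$ and $X=\pm\psi$ with equal probabilities. Under $\mathbb P_1$, let $g=\psi$ and $X=0$. Then $\mathbb P_0\ge2^{-n}\mathbb P_1$. By (7) and (8), any achievable ratio $K$ satisfies $1/A\le(2^{n+1}+2)\,3AK/N$. This gives the lower bound.

For the upper bounds we use (9). Since $|\widehat\theta_k-\theta_k|\le|\zeta_k|+\tau_k$, we may take $K_1=(1+\sqrt{(n-1)\gamma})^2$.

Fix $k$, and let $S$ and $Q$ be the sum and the sum of squares of the symmetric variables $Z_{i,k}-\theta_k$. With $x=n\gamma/(1+\gamma)$, the event $|\zeta_k|>\tau_k$ coincides with $S^2>xQ$. Thus

$$\mathbb E(|\zeta_k|-\tau_k)_+^2\le n^{-2}\,\mathbb E\big[S^2\mathbf 1_{\{S^2>xQ\}}\big].$$

Given their absolute values, these variables have independent uniform signs.

First take $\gamma=n-1$, so that $x=n-1$. By the Cauchy–Schwarz inequality, $S^2>(n-1)Q$ forces all the signs to agree. As $S^2\le nQ$, we obtain $K_2=n2^{1-n}$, and $K_1=n^2$.

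For general $\gamma$, Hoeffding's inequality allows $K_2=(2x+4)e^{-x/2}$. When $J\to\infty$ and $n/\log J\to\infty$, choose $x=2\log(J\log J)$ and $\gamma=x/(n-x)$. Then $K_1\sim2\log J$ and $JK_2=O(1)$. The matching lower bound follows from Theorem 1, since $\mathcal X_{\rm G}\subset\mathcal X_{\rm S}$. □

### 4.2 Proofs of the lower bounds without symmetry

**Proof of Proposition 1.** (a) Put $\epsilon=J^{-1}+nr/K$. We may assume $\epsilon<1$. Define $u\in(0,1]$ by $nu^2=n\wedge\log(1/\epsilon)$.

Under $\mathbb P_u$, let $g+X_i=\alpha_i\psi/2$, where $\alpha_i\in\{-1,1\}$ has mean $u$. Then $g=g_u=u\psi/2$ and $X\in\mathcal X_\infty$. Define $\mathbb P_0$ in the same way, with mean $0$. By (6) and (7),

$$\mathbb E_0\|\widehat g\|^2\le\frac{3AK\epsilon}n,\qquad\mathbb E_u\|\widehat g-g_u\|^2\le\frac{4AK}n.$$

Moreover, $\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2=(1+u^2)^n\le1/\epsilon$. The Cauchy–Schwarz inequality then gives $(\mathbb E_u\|\widehat g\|)^2\le3AK/n$. Therefore

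$$\frac{u^2}{4A}=\|g_u\|^2\le2(\mathbb E_u\|\widehat g\|)^2+2\,\mathbb E_u\|\widehat g-g_u\|^2\le\frac{14AK}n.$$

(b) Under $\mathbb P_0$, take $g=0$ and $X=X^{(h)}$. Under $\mathbb P_1$, take $g=-h\psi/(2n)$ and $X=0$. Conditioning $\mathbb P_0$ on the event that all $n$ Bernoulli variables vanish gives $\mathbb P_1$. Hence $\mathbb P_0\ge\mathbb P_1/2$. By (7), both oracle risks are at most $3A/N$, and (8) yields

$$\frac{h^2}{4An^2}\le6\Big(\frac{3AK}N+r\Big).\qquad\square$$

**Proof of Proposition 2.** Set $p=(\log M)/(2n)$, so that $Mp\le1/2$. For $1\le l\le M$, let $\boldsymbol k_l=(l,M+1-l,1,\dots,1)$ and $\psi_l=\varphi_{\boldsymbol k_l}/4$. Let $\psi_0=0$. Consider

$$g+X=\psi_U-p\sum_{l=1}^M\psi_l,\qquad U\in\{0,\dots,M\}.$$

Under $\mathbb P_0$, each nonzero value of $U$ has probability $p$, and $g=0$. Under $\mathbb P_l$, the mass of the value $l$ is moved to $0$. Then $g=-p\psi_l$, and $X$ lies in the span of the other $\psi_{l'}$. In all cases $X\in\mathcal X_\infty$. Also,

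$$\mathbb P_0\ge(1+2p)^{-n}\,\mathbb P_l\ge\mathbb P_l/M.$$

The space $S_{\boldsymbol k_l}$ contains $\psi_l$ and is orthogonal to the other $\psi_{l'}$. The constants are orthogonal to all of them. So every oracle risk is at most $3M^2/N$, and every risk of $\widehat g$ is at most $\epsilon=3KM^2/N+r$.

Applying the argument for (8) to the coefficient on $\varphi_{\boldsymbol k_l}$ gives

$$\frac{p^2}{16}\le2M\,\mathbb E_0\langle\widehat g,\varphi_{\boldsymbol k_l}\rangle^2+2\epsilon.$$

Averaging over $l$ and using Bessel's inequality, we obtain $p^2/16\le4\epsilon$. □

### 4.3 Risk bound for model selection

**Proof of Theorem 3.** Write $b=b_X$, and set

$$a=512(A+2),\qquad t^2=a\ell,\qquad x_m=a\log(1+D_m)\le t^2.$$

Let $\bar\xi_m=n^{-1}\sum_i\xi_{i,m}$ and $Q_m=\sum_i\|\xi_{i,m}\|^2=n\widehat V_m+n\|\bar\xi_m\|^2$. Put $\iota=0$ if the collection is nested, and $\iota=1$ otherwise.

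In Steps 1–3 we construct a random variable $R\ge0$ such that, simultaneously for all $m$,

$$n\|\bar\xi_m\|\le6t\sqrt{Q_m}+7t\sqrt{nD_m/J}+\iota bx_m+R,\qquad\mathbb ER^2\lesssim b^2+ne^{-\ell}. \tag{11}$$

The zero space can be ignored for this purpose. Assumption 2(ii) and the bound $v_m\le4D_m\le4e^\ell$ give

$$\sum_mv_me^{-t^2/4}\lesssim e^{-\ell},\qquad\sum_me^{-x_m/512}\lesssim1. \tag{12}$$

*Step 1: large fields.* Let $I_i=\mathbf 1_{\{\|X_i\|\le2b\}}$ and $L=\sum_i(1-I_i)$. Markov's inequality gives $\mathbb P(L=0)\ge1/2$, and hence $\mathbb EL\le1$. Restricting $\mathbb E\max_i\|X_i\|$ to the event $L=1$ gives

$$b\ge\frac n2\,\mathbb E\big[\|X_1\|(1-I_1)\big].$$

Set $V_{i,m}=\xi_{i,m}I_i$. By (3), $\mathbb EV_{1,m}=-\Pi_m\mathbb E[X_1(1-I_1)]$, so $n\|\mathbb EV_{1,m}\|\le2b$. With $G_m=\|\sum_i(V_{i,m}-\mathbb EV_{1,m})\|$, the Cauchy–Schwarz inequality yields

$$n\|\bar\xi_m\|\le G_m+2b+t\sqrt{Q_m}+\sqrt{LQ_m}\,\mathbf 1_{\{L>t^2\}}. \tag{13}$$

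Let $L_{-i}$ be the count $L$ with field $i$ omitted. It is independent of $\xi_{i,m}$, and $\mathbb Ee^{2L_{-i}}\le\exp(e^2-1)$. Since $L\mathbf 1_{\{L>t^2\}}\le\exp(2+2L_{-i}-t^2)$, the last term in (13) has second moment at most $Cnv_me^{-t^2}$.

*Step 2: a lower bound on $Q_m$.* Let $w_m=\mathbb E\|V_{1,m}\|^2\le v_m$ and $y_m=nw_m/b^2$. Call $m$ *light* if $w_m\le48D_m/J$, and *heavy* otherwise.

Let $m$ be heavy, so that $\mathbb E\|\eta_{1,m}\|^2\le w_m/16$. Put $U_i=\|V_{i,m}\|\wedge2b$. Since $\|\Pi_mX_i\|I_i\le2b$, we have $\|V_{i,m}\|\le U_i+2\|\eta_{i,m}\|$. Minkowski's inequality then gives $\mathbb EU_1^2\ge w_m/4$. The Chernoff bound for the variables $U_i^2\in[0,4b^2]$ yields

$$\mathbb P(Q_m\le nw_m/8)\le e^{-y_m/128}. \tag{14}$$

*Step 3: control of $G_m$.* For a light model, Lemma 1 of the Appendix with $s=t$ gives

$$\mathbb E\big(G_m-t\sqrt{Q_m}-7t\sqrt{nD_m/J}\big)_+^2\le16nv_me^{-t^2/4}. \tag{15}$$

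Now let $\mathcal G$ be a chain of heavy models, with smallest element $m_-$ and largest element $m_+$, such that $w_{m_+}\le2w_{m_-}$. Along the chain $\xi_{i,m}=\Pi_m\xi_{i,m_+}$, so $Q_m$ and $w_m$ are nondecreasing. Put $y=y_{m_-}$, and apply Lemma 1 with $s^2=y\wedge t^2$.

Outside the event in (14) for $m_-$, we have $s\sqrt{nw_m}\le4t\sqrt{Q_m}$ for all $m\in\mathcal G$. On that event, we use $s\sqrt{nw_m}\le\sqrt2\,by$. Therefore

$$\begin{aligned}\mathbb E\max_{m\in\mathcal G}\big(G_m-5t\sqrt{Q_m}\big)_+^2&\lesssim b^2y^2e^{-y/128}+b^2ye^{-y/4}+nv_{m_+}e^{-t^2/4}\\&\lesssim b^2ye^{-y/256}+nv_{m_+}e^{-t^2/4}.\end{aligned} \tag{16}$$

If the collection is nested, group the heavy models according to $2^k\le y_m<2^{k+1}$, $k\in\mathbb Z$. The terms $ye^{-y/256}$ in (16) then have a bounded sum over the groups.

If it is not nested, treat each heavy model separately. When $y_m>x_m$, use (16) with $\mathcal G=\{m\}$, noting that $y_me^{-y_m/256}\lesssim e^{-x_m/512}$. When $y_m\le x_m$, Lemma 1 with $s^2=x_m$ gives

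$$\mathbb E\big(G_m-t\sqrt{Q_m}-bx_m\big)_+^2\le16b^2x_me^{-x_m/4}\lesssim b^2e^{-x_m/512}.$$

In either case, sum these bounds together with (15), and use (12). Inserting the result in (13) proves (11).

*Step 4: conclusion.* Take $\kappa_0\ge144a$, so that $6t\le\sqrt n/2$. Since $\sqrt{Q_m}\le(n\widehat V_m)^{1/2}+\sqrt n\|\bar\xi_m\|$, (11) implies

$$\|\bar\xi_m\|\le12t\sqrt{\widehat V_m/n}+14t\sqrt{D_m/N}+\frac{2\iota bx_m}n+\frac{2R}n.$$

Recall that $e^{-\ell}/n\le n^{-2}+N^{-1}$ and $x_m\le a\ell$. For $\kappa_0$ large enough, it follows that

$$\mathbb E\max_m\big(4A\|\bar\xi_m\|^2-\operatorname{pen}(m)\big)_+\lesssim\frac1N+\frac{\omega b^2}{n^2}. \tag{17}$$

Let $\nu(h)=n^{-1}\sum_iZ_i(h)-\langle g,h\rangle$. The contrast $\|h-g\|^2-\|g\|^2-2\nu(h)$ is minimized on $S_m$ by $\widehat g_m$, with value $-\|\widehat g_m\|^2$. Hence, for any $m$ and with $h=\widehat g_{\widehat m}-\Pi_mg$,

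$$\|\widehat g_{\widehat m}-g\|^2\le\|g-\Pi_mg\|^2+2\nu(h)+\operatorname{pen}(m)-\operatorname{pen}(\widehat m).$$

By Assumption 2(iii), $2\nu(h)\le\|h\|^2/4+4A(\|\bar\xi_m\|^2+\|\bar\xi_{\widehat m}\|^2)$. Rearranging gives

$$\|\widehat g_{\widehat m}-g\|^2\le3\|g-\Pi_mg\|^2+8A\|\bar\xi_m\|^2+2\operatorname{pen}(m)+2\big(4A\|\bar\xi_{\widehat m}\|^2-\operatorname{pen}(\widehat m)\big).$$

Take expectations, using (17), $\mathbb E\|\bar\xi_m\|^2=v_m/n$, $\mathbb E\widehat V_m\le v_m$ and $D_m/J\le v_m$. □

### 4.4 Proofs of the optimality results

**Proof of Theorem 4.** *Lower bound.* Proposition 1 with $r=0$ and $h=b$ gives $\mathcal K\gtrsim(n\wedge\log J)+Jb^2/n$. If $n<\log J$, then $J/n\ge\log J$. The claim follows.

*Upper bound.* Put $\Lambda=\log J+Jb^2/n$. For $n\le n_0(A)$, the zero estimator has ratio at most $N\lesssim\Lambda$. We therefore assume $n$ large, and split the fields into two halves.

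On the first half, compute the estimator $f_0$ of Theorem 3, using the zero space and the models with $D_m\le(n\wedge J)^2$. Take $\kappa=\kappa_0$, $b_0=b$ and $\ell=3\log(n\wedge J)$. On the same half, compute the projection estimators $f_m$ for

$$m\in\mathcal M'=\{m:J^2<D_m\le n^2\}.$$

Let $m^*$ attain (4). Since $\mathcal O\ge D_{m^*}/N$, we have $b^2D_{m^*}/n^2\le\Lambda\mathcal O$. There are three cases.

- If $D_{m^*}\le(n\wedge J)^2$, Theorem 3 and $\log^2(1+D)\le D$ give $\mathbb E\|f_0-g\|^2\lesssim\Lambda\mathcal O$.
- If $D_{m^*}>n^2$, comparison with the zero space gives $\mathbb E\|f_0-g\|^2\lesssim1+b^2/n^2\lesssim\Lambda\mathcal O$.
- Otherwise $m^*\in\mathcal M'$, and $\mathbb E\|f_{m^*}-g\|^2\lesssim\mathcal O$.

For common design, $\mathcal M'$ is empty and the proof is complete. In general, we use the second half to choose among the candidates. The rule is a weighted version of the comparison method of [13], applied to medians of means [17].

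Condition on the first half. Set $z_0=0$, and $z_m=\lceil(A+3)\log D_m\rceil$ for $m\in\mathcal M'$. Put $\varrho_m=34\sqrt{z_m/n}$. For each unordered pair $\{m,l\}$ with $f_m\ne f_l$, fix a unit vector $u_{ml}$ parallel to $f_m-f_l$, and put $k=z_m+z_l\ge1$.

Since $k\lesssim\log n$, the second half contains $2k+1$ disjoint blocks of at least $n/(18k)$ fields each. Let $\widehat\mu_{ml}$ be the median of the block averages of $Z_i(u_{ml})$, and let $E_{ml}=|\widehat\mu_{ml}-\langle g,u_{ml}\rangle|$.

We have $\operatorname{Var}Z_i(u_{ml})\le1+3/J\le4$, so each block average has variance at most $\sigma^2=72k/n$. A deviation of the median requires a deviation of at least $k+1$ blocks. Hence $\mathbb P(E_{ml}^2>y)\le(4\sigma^2/y)^{k+1}$. As $4\sigma\le\varrho_m+\varrho_l$,

$$\mathbb E(E_{ml}-\varrho_m-\varrho_l)_+^2\le\int_{16\sigma^2}^\infty\Big(\frac{4\sigma^2}y\Big)^{k+1}dy=\frac{288}n\,4^{-k}.$$

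Every pair has a member in $\mathcal M'$, and $\sum_{m\in\mathcal M'}e^{-z_m}\lesssim1/J$ by Assumption 2(ii). Thus $\Delta=\max_{m,l}(E_{ml}-\varrho_m-\varrho_l)_+$ satisfies $\mathbb E\Delta^2\lesssim1/N$.

Let $\widetilde m$ minimize

$$\Gamma(m)=\varrho_m+\max_l\big(|\widehat\mu_{ml}-\langle f_m,u_{ml}\rangle|-\varrho_l\big)_+,$$

where an empty maximum is zero. The triangle inequality gives

$$\Gamma(m)\le\|f_m-g\|+2\varrho_m+\Delta,\qquad\|f_m-f_l\|\le\Gamma(m)+\Gamma(l).$$

Therefore, for every candidate $m$,

$$\|f_{\widetilde m}-g\|\le3\|f_m-g\|+4\varrho_m+2\Delta.$$

Finally, $\varrho_0=0$, and $\varrho_m^2\lesssim\sqrt{D_m}/n\le D_m/N$ for $m\in\mathcal M'$. In each of the three cases, $\mathbb E\|f_{\widetilde m}-g\|^2\lesssim\Lambda\mathcal O$. □

**Proof of Corollary 1.** The four classes are contained in $\mathcal X(b)$ with $b=1$, $C\sqrt{\log(2n)}$, $n^{1/q}$ and $\sqrt n$, respectively. Theorem 4 gives the upper bounds.

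Each class contains $\mathcal X_\infty$. Moreover, $\|X^{(h)}\|_\infty\le h$ on an event of probability $1/(2n)$, and $\|X^{(h)}\|_\infty\le1/2$ outside it. So the classes contain $X^{(h)}$ with $h=1$, $\sqrt{\log(2n)}$, $n^{1/q}$ and $\sqrt n$, respectively. Proposition 1 gives the lower bounds, as in the proof of Theorem 4. □

**Proof of Corollary 2.** For the upper bounds, apply Theorem 3 with $b_0=0$ and $\ell=\log(1+J)$. Here $b_X=1$ and $1/N\le n^{-3}$.

Now let $K\le\sqrt n$. Proposition 1(b) with $h=1$ gives $r\gtrsim n^{-2}$. For the anisotropic collection, apply Proposition 2 with $M=\lfloor n^{1/(2d)}\rfloor$. Since $KM^2/N\le n^{-2}$, it gives $r\gtrsim n^{-2}\log^2n$. The last assertion follows from Proposition 1(a), applied with $K\vee1$ in place of $K$. □

## 5 Appendix

We use the following inequality of Pinelis [19, Theorem 3.5]. If $a_1,\dots,a_n$ are vectors in a Euclidean space and the $\epsilon_i$ are independent uniform signs, then for $x\ge0$,

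$$\mathbb P\Big(\Big\|\sum_i\epsilon_ia_i\Big\|>x\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big)\le2e^{-x^2/2}.$$

Integrating the tail gives

$$\mathbb E\Big(\Big\|\sum_i\epsilon_ia_i\Big\|-x\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big)_+^2\le4e^{-x^2/2}\sum_i\|a_i\|^2. \tag{18}$$

**Lemma 1.** *Let $V_1,\dots,V_n$ be i.i.d. square-integrable vectors in a Euclidean space. Let the $\Pi_m$ be the orthogonal projections onto a finite chain of subspaces, possibly a single one. Put $G_m=\|\Pi_m\sum_i(V_i-\mathbb EV_i)\|$ and $q_m=\sum_i\|\Pi_mV_i\|^2$. Then, for $s\ge0$,*

$$\mathbb E\max_m\big(G_m-s\sqrt{q_m}-s\sqrt{\mathbb Eq_m}\big)_+^2\le16\,e^{-s^2/4}\max_m\mathbb Eq_m.$$

In the proof of Theorem 3, the lemma is used with $q_m\le Q_m$ and $\mathbb Eq_m=nw_m$.

**Proof.** Let $(V_i')$ be an independent copy of the sample, and write $\mathbb E'$ for the expectation over it. Put $a_i=V_i-V_i'$, $\widetilde q_m=\sum_i\|\Pi_ma_i\|^2$ and $\widetilde q=\max_m\widetilde q_m$. We have

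$$G_m\le\mathbb E'\Big\|\Pi_m\sum_ia_i\Big\|,\qquad\mathbb E'\sqrt{\widetilde q_m}\le\sqrt{q_m}+\sqrt{\mathbb Eq_m}.$$

By Jensen's inequality and the symmetry of the $a_i$, the quantity to be bounded is at most

$$\mathbb E\max_m\Big(\Big\|\sum_i\epsilon_i\Pi_ma_i\Big\|-s\sqrt{\widetilde q_m}\Big)_+^2.$$

Condition on the $a_i$. Indices with $\widetilde q_m=0$ contribute nothing. Group the others according to $2^{-k-1}\widetilde q<\widetilde q_m\le2^{-k}\widetilde q$, $k\ge0$, and let $m_k$ be the largest element of group $k$. Within that group, the expression in parentheses is at most

$$\Big\|\sum_i\epsilon_i\Pi_{m_k}a_i\Big\|-\frac s{\sqrt2}\sqrt{\widetilde q_{m_k}}.$$

By (18), the group contributes at most $4e^{-s^2/4}2^{-k}\widetilde q$. Summing over $k$ and using $\mathbb E\widetilde q\le2\max_m\mathbb Eq_m$ completes the proof. □
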